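# The Price of Trajectory Balance: Tight Dimension Bounds for Generative Samplers in Incomplete Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial flow networks learn equilibria of complete information games by minimizing a loss that reads one trajectory at a time. Artman, Di and Perkins (2026) showed that one natural extension of the underlying constraints is inadmissible under incomplete information. We extend this obstruction from one constraint system to all single-trajectory objectives that satisfy a mild tameness condition, whatever their aggregation rule or auxiliary variables.

For every two-player zero-sum game tree with perfect recall, the least number of quantities that such an objective must learn lies between $p/16$ and $2p$. Here $p$ counts the pairs of action sequences that end the game, and it can be quadratic in the size of the policies. With $N$ players, the requirement can be exponential in $N$. A loss that reads two trajectories needs only the policies.

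## 1 Introduction

Generative flow networks turn balance constraints into losses on sampled trajectories (Malkin et al., 2022). For two-player zero-sum games of complete information, Jiralerspong et al. (2024) derived a trajectory balance (TB) loss whose unknowns are the two policies and one scalar. Its minimizer is the equilibrium of their adversarial flow network (AFlowNet), for every training distribution of full support.

Artman et al. (2026, Theorem 1) proved that averaging flows over an infostate, as in their double expected detailed balance (DEDB) constraints, conflicts with flow matching. They proposed summing the flows instead (GEDB) and training with TB over infostates. Their theorem eliminates one candidate. It leaves open whether *any* choice of constraints gives a valid trajectory objective over infostates. Our contributions are the following.

1. We determine, within absolute constants and for every two-player zero-sum game tree, the least dimension of a valid single-trajectory objective (Theorem 1). In general, no fixed number of learned quantities per infostate and action suffices.
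2. We prove a lower bound that is exponential in the number of players (Theorem 2).
3. We show that exact balance constraints must store every terminal payoff (Proposition 3). In particular, TB over infostates is invalid as soon as one infostate contains two histories.
4. We observe that pairing trajectories removes the obstruction (Proposition 4).

Gemp et al. (2024) built a two-sample loss for equilibria of normal-form games and explained why several earlier losses are biased under sampling. Our lower bounds show what it costs to avoid the second sample.

The closest techniques come from elicitation complexity (Frongillo and Kash, 2021). Casalaina-Martin et al. (2017) separated one observation from two for statistics such as the 2-norm. Jia (2026) settled the complexity of central moments, including for o-minimal losses, by bounding the tangent dimension of a manifold of loss coefficients. Those arguments use that the risk is linear in the unknown distribution. Here the payoffs are deterministic, the loss may depend on them nonlinearly, and minimizers need not be unique. We know of no earlier dimension bound for equilibrium losses in this setting.

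## 2 Background & Notation

Fix a finite game tree with perfect recall, players $i\in[N]$ with $N\ge2$, terminal histories $\mathcal Z$, and a nonempty set of infostates $\mathcal I$. Chance probabilities are positive and known. Forced moves are contracted, so $|\mathcal A(I)|\ge2$ for all $I$. The payoff at $z$ is
$$u_z=(u_i(z))_i\in Y:=\{y\in\mathbb R^N:\textstyle\sum_i y_i=0\}.$$
We write $z\sqsupseteq I$ if $z$ passes through $I$, and $z\sqsupseteq(I,a)$ if it takes action $a$ there.

Give one *reference action* at each infostate the logit $0$. Fully mixed policy profiles then correspond to logits $\xi\in\mathbb R^k$, where $k=\sum_I(|\mathcal A(I)|-1)$. Let $P_i(z)$ be the product of player $i$'s action probabilities along $z$. Let $P_{-i}(z)$ be the product of all other probabilities, including chance. The outcome distribution is $\mu_\xi(z)=P_i(z)P_{-i}(z)$.

We use two measures of the size of the game:

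- $\kappa$ is the dimension of $\mathcal E:=\operatorname{span}\{\mu_\xi-\mu_0:\xi\in\mathbb R^k\}\subseteq\mathbb R^{\mathcal Z}$.
- For $N=2$, $p$ is the number of distinct pairs $(\sigma_1(z),\sigma_2(z))$, where $\sigma_i(z)$ is player $i$'s sequence of infostates and actions along $z$.

### 2.1 Review of Flow & Quantal Response Equilibria

Let $B_i(z)$ be the product of player $i$'s branching factors along $z$, and let $R_i(z)=e^{u_i(z)}/B_i(z)$ be the branch-adjusted reward. We consider two targets, each imposed at every infostate $I$ of every player $i$:
$$P_i(a\mid I)\ \propto\ F_i(I,a):=\sum_{z\sqsupseteq(I,a)}P_{-i}(z)R_i(z),\tag{F}$$
$$P_i(a\mid I)\ \propto\ \exp\mathbb E_{\mu_\xi}\big[u_i(z)\mid z\sqsupseteq(I,a)\big].\tag{Q}$$

Condition (F) is our formalization of expected reward proportional sampling, the goal stated by Artman et al. Under complete information, $F_i(I,a)$ is the AFlowNet flow of the child times a factor independent of $a$, so (F) gives the AFlowNet policies. Condition (Q) defines the logit agent quantal response equilibrium (McKelvey and Palfrey, 1998). Below, *equilibrium* refers to whichever target has been fixed.

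## 3 Methodology

We first define the objectives under study, then state the lower bounds, and finally show how to escape them. Proofs are in Appendix B.

### 3.1 Single-Trajectory Objectives

A *trajectory objective of dimension $d$* consists of a set $\Theta\subseteq\mathbb R^d$, a decoder $\psi:\Theta\to\mathbb R^k$, and a real-valued loss
$$L(\theta,u)=\sum_{z\in\mathcal Z}\ell_z(\theta,u_z).$$
These objects may depend on the tree and the chance probabilities. We require only that they be definable in an o-minimal structure (Appendix A). This allows all finite formulas built from arithmetic, $\exp$, $\log$, maxima and case distinctions. We assume neither continuity nor convexity.

The objective is *valid* if there is $\varepsilon>0$ such that, whenever $\|u\|_\infty<\varepsilon$, the function $L(\cdot,u)$ attains its minimum and $\psi$ maps every minimizer to an equilibrium. Let $d_F$ and $d_Q$ be the least dimensions of valid objectives for the two targets.

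The expected value of a per-trajectory loss has this form, because sampling probabilities, fixed or depending on $\theta$, can be absorbed into $\ell_z$. So can penalties that involve only learned quantities, such as aggregation constraints on flows. If a network enters the loss and decoder only through its table of outputs, we may take $\theta$ to be that table. Adding weights therefore does not evade a lower bound on $d$.

**Theorem 1** (*The Dimension of Valid Trajectory Objectives*). For every two-player game tree,
$$\max\Big\{k,\frac\kappa2\Big\}\le d_Q\le\kappa,\qquad \max\Big\{k,\frac{\kappa-|\mathcal I|}2\Big\}\le d_F\le2p.$$
In particular, $d_F$ and $d_Q$ both lie in $[p/16,\,2p]$. The upper bounds are achieved by objectives that are correct for all payoffs.

The lower bound has three steps. We first freeze the payoffs at no more than $2d$ terminals. On the remaining payoffs, each equilibrium equation is forced to be a directional derivative of the loss. Finally, second derivatives of a loss are symmetric, while the interaction between zero-sum players is antisymmetric. These facts are compatible only if the minimizer records the interaction itself.

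**Theorem 2** (*Exponential Dimension for Many Players*). Suppose $N\ge3$ players each choose one of $m\ge2$ actions without observing the others. Then $k=N(m-1)$, but
$$\tfrac12(m-1)m^{N-3}\le d_F,\,d_Q\le(N-1)m^N.$$

### 3.2 Exact Balance Constraints

A *balance system* imposes definable conditions $(\theta,u_z)\in\mathcal C_z$, one for each terminal, on $\theta\in\Theta\subseteq\mathbb R^d$. Constraints that involve no payoff are part of $\Theta$. DEDB, GEDB and TB all have this form. The system is *valid* if, for all small $u$, it has a solution and every solution decodes to an equilibrium.

**Proposition 3** (*Balance Constraints Must Store Every Payoff*). Let $N=2$, and suppose every trajectory contains a decision. For either target, the least dimension of a valid balance system is exactly $|\mathcal Z|$.

The TB constraint $Z_0P_1(z)=R_1(z)B_2(z)P_2(z)$ has $k+1$ unknowns. Since
$$|\mathcal Z|-1=\sum_{h\text{ nonterminal}}(|\mathcal A(h)|-1),$$
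we have $k+1=|\mathcal Z|$ under complete information without chance. This is why AFlowNets are consistent with our bounds.

If some infostate contains two histories, then $k+1<|\mathcal Z|$. Because TB expresses $u$ as a smooth function of its unknowns, it is then solvable only on a null set of payoffs. Hence GEDB does not make the TB constraint valid over infostates, contrary to the claim of Artman et al. This last conclusion does not depend on the choice of target.

### 3.3 Pairing Trajectories

Each target is equivalent to a system $V(\xi,u)=\sum_zv_z(\xi,u_z)=0$ in $\mathbb R^k$, written out in Appendix B.1. The double sampling device of Baird (1995) and Gemp et al. (2024) therefore applies.

**Proposition 4** (*Two Trajectories Suffice*). Draw $z,z'$ independently from a distribution $\nu$ of full support. For every $u$, the minimizers over $\xi\in\mathbb R^k$ of
$$\mathbb E\left[\frac{\langle v_z(\xi,u_z),v_{z'}(\xi,u_{z'})\rangle}{\nu(z)\nu(z')}\right]$$
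are exactly the equilibria. No definable objective of dimension below $k$ is valid, however many trajectories it reads.

## 4 Examples

**Weighted Rock-Paper-Scissors.** TB forces $u_1(a,b)=\alpha(a)-\beta(b)$ for some $\alpha,\beta$. The three winning payoffs would then have the same sum as the three ties. These sums are $5$ and $0$, so TB has no solution in this benchmark of Artman et al.

**Matrix Games.** An $m\times m$ game has $\kappa=m^2-1$ and $|\mathcal I|=2$. For $m\ge5$, Theorem 1 excludes every objective in the two policies and one normalizing constant.

**Kuhn Poker.** With $c$ cards, $k=|\mathcal I|=4c$. Take checking and folding as the reference actions. Each of the $c(c-1)$ deals has two terminals at which a bet is called, so Lemma 5(d) below gives $\kappa\ge2c(c-1)-1$.

| Game | Dimension with two trajectories | Lower bound with one trajectory |
|---|---|---|
| $m\times m$ matrix game | $2m-2$ | $(m^2-3)/2$ |
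| Kuhn poker, $c$ cards | $4c$ | $c^2-3c$ |
| $N$ players, $m$ actions | $N(m-1)$ | $(m-1)m^{N-3}/2$ |

## 5 Discussion & Conclusion

No choice of aggregation rule gives a general single-trajectory objective of the size of the policies. With two players, such an objective must learn a constant fraction of as many numbers as the sequence-form payoff table contains.

The bounds concern exact recovery by minimizing one function. They do not cover stop-gradient or saddle-point iterations, such as those of Meng et al. (2025) and Sokota et al. (2023). They also do not cover training with a moving replay buffer, so they do not contradict the experiments of Artman et al. An approximate version would need a quantitative regularity assumption, since one coordinate can index any finite grid of games. The optimal constants in Theorem 1 remain open.

## Appendix A: Review of Definable Sets

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. The real field with $\exp$ is an example (Wilkie, 1996). We allow real parameters and use three standard facts (van den Dries, 1998, Chapters 4, 6 and 7).

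- **Choice.** A definable family of nonempty sets has a definable selection.
- **Generic smoothness.** For each finite $r$, a definable map on an open set is $C^r$ outside a relatively closed, nowhere dense subset.
- **Dimension.** Definable maps do not increase dimension. For definable $C^1$ manifolds, dimension has its usual meaning.

Some tameness assumption is necessary, since otherwise one real number could encode all the payoffs.

## Appendix B: Technical Appendices

### B.1 The Equilibrium Equations

Index the logits by $j=(I,a)$, with $a$ not a reference action, and let $i$ be the player who acts at $I$. Define the score
$$s_j(z)=\partial_j\log\mu_\xi(z)=\mathbf 1[z\sqsupseteq(I,a)]-P_i(a\mid I)\,\mathbf 1[z\sqsupseteq I].$$
Let $s^i(z)$ be the vector of player $i$'s scores. Targets (F) and (Q) are equivalent to $V=0$, where respectively
$$V_j=\sum_zP_{-i}(z)R_i(z)s_j(z),$$
$$V_j=\sum_z\mu_\xi(z)u_i(z)s_j(z)-\mu_\xi(I)P_i(a\mid I)\Big(\xi_{I,a}-\sum_bP_i(b\mid I)\xi_{I,b}\Big).$$
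Here $\mu_\xi(I)$ is the probability of reaching $I$. Both systems are smooth and have the form $\sum_zv_z(\xi,u_z)$.

**Lemma 5** (*Basic Properties*).

(a) An equilibrium exists for every $u$, and every equilibrium satisfies $\|\xi\|_\infty\le2\|u\|_\infty$.

(b) $D_\xi V(0,0)=-\Gamma$, where $\Gamma=\mathbb E_{\mu_0}[ss^\top]$ is positive definite and block diagonal by infostate. The map $W=D_uV(0,0):Y^{\mathcal Z}\to\mathbb R^k$ is onto, and
$$(WE)_j=\sum_z\mu_0(z)s_j(z)E_i(z).$$

(c) At $\xi=0$, each second derivative of $\mu$ in one player's logits is a linear combination of first derivatives. For $N=2$, the space $\mathcal E$ is spanned by the first derivatives and the second derivatives that involve both players.

(d) For $N=2$, $\kappa+1$ is at least the number of terminal sequence pairs in which neither sequence ends in a reference action. Moreover, $p/4\le\kappa+1\le p$.

*Proof.* (a) The sum $\sum_{z\sqsupseteq(I,a)}P_{-i}(z)/B_i(z)$ equals $c_I(\xi)/|\mathcal A(I)|$, where $c_I$ is the probability of reaching $I$ when player $i$ plays uniformly. So, for either target, the right-hand sides for two actions have ratio at most $e^{2\|u\|_\infty}$. This proves the bound. The profiles obeying these ratio bounds form a compact convex set, and Brouwer's theorem gives existence.

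(b) We have $\mathbb E_{\mu_0}[s_js_l]=-\mathbb E_{\mu_0}[\partial_ls_j]=\mu_0(I)\,\partial_lP_i(a\mid I)$. This matrix is block diagonal, with blocks $\mu_0(I)(\operatorname{diag}q-qq^\top)$, where $q$ lists the probabilities of the non-reference actions. The blocks are positive definite because $\sum_aq_a<1$.

For (F), $V_j(\xi,0)=c_I(\xi)(1/|\mathcal A(I)|-P_i(a\mid I))$. The stated derivatives now follow directly for both targets.

If $c^\top W=0$, then $\langle c^i,s^i(z)\rangle$ is the same function of $z$ for all $i$. These functions are orthogonal in $L^2(\mu_0)$, so they vanish. Hence $c^\top\Gamma c=0$ and $c=0$.

(c) Let $x_i(\sigma)$ be the product of player $i$'s probabilities along the sequence $\sigma$, as in the sequence form of von Stengel (1996). The vector $x_i$ satisfies $x_i(\emptyset)=1$ and $\sum_ax_i(I,a)=x_i(\sigma_I)$, where $\sigma_I$ is the sequence leading to $I$. These equations define an affine space whose dimension is the number of player $i$'s logits.

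The Jacobian of $(\log x_i(I,a))_{a\text{ non-reference}}$ is block triangular, with invertible diagonal blocks $\mathrm{Id}-\mathbf 1q^\top$. So the first derivatives of $x_i$ at $0$ span the directions of that affine space. Both claims follow because $\mu_\xi(z)$ is a constant times $\prod_ix_i(\sigma_i(z))$.

(d) The number $\kappa+1$ is the dimension of the span of the functions $\xi\mapsto x_1(\sigma_1(z))x_2(\sigma_2(z))$. It is therefore at most $p$. By the Jacobian computation, the functions $x_i(\sigma)$ with $\sigma$ empty or ending in a non-reference action are linearly independent. So are their products across the two players, which proves the first claim. If the reference actions are chosen independently and uniformly, each pair qualifies with probability at least $1/4$. Since $\kappa$ does not depend on this choice, $\kappa+1\ge p/4$. ∎

By (a), (b) and the implicit function theorem, every small $u$ has a unique equilibrium $\xi(u)$. This map is smooth, and $D\xi(0)=\Gamma^{-1}W$ is onto. The image of a valid decoder thus has interior, so
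$$d\ge k.\tag{1}$$

### B.2 Freezing Terminals

Fix a valid objective of dimension $d$, a number $\delta\in(0,\varepsilon)$, and $r=N+5$. This value of $r$ covers all derivatives taken below.

A *restriction* consists of:

- a set $T\subseteq\mathcal Z$ and fixed payoffs outside $T$;
- a nonempty open definable set $U\subseteq Y^T$ on which the full payoff vector has norm below $\delta$;
- a definable map $\vartheta:U\to\Theta$ that selects global minimizers.

Its *cost* is $|\mathcal Z\setminus T|+2\dim\vartheta(U)$. Definable choice gives a restriction with $T=\mathcal Z$ and cost at most $2d$. Choose a restriction of least cost and, among those, of least $|T|$. With $e=\dim\vartheta(U)$, we have
$$|\mathcal Z\setminus T|+2e\le2d.\tag{2}$$
Replacing $U$ by a smaller ball preserves both minimality properties. We suppress the frozen payoffs from the notation and allow zero-dimensional spaces.

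**Lemma 6** (*A Minimal Restriction Is Smooth and Redundant*). After shrinking $U$, the following hold.

(a) The set $\vartheta(U)$ is definably identified with an open set $\Omega\subseteq\mathbb R^e$, and $\vartheta:U\to\Omega$ is a $C^r$ submersion.

(b) For every $u\in U$ and nonempty $J\subseteq T$, the projection of $K_u:=\ker D\vartheta(u)$ to $Y^J$ has codimension less than $|J|/2$.

(c) With $\theta$ restricted to $\Omega$, the decoder and every summand of $L$ are $C^r$ near each point $(\vartheta(u),u)$.

Part (b) plays a role similar to the redundancy condition of Anderson and Rubin (1956) in factor analysis.

*Proof.* Shrink $U$ so that $\vartheta$ is $C^r$ and, for each $J\subseteq T$, its derivative in the payoffs on $T\setminus J$ has constant rank $e_J$. By the constant rank theorem, the image of a small ball is a $C^r$ graph over $e_\emptyset$ coordinates. Minimality gives $e_\emptyset=e$, proving (a).

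For nonempty $J$, freezing the payoffs on $J$ and passing to a small ball gives a restriction with smaller $T$ and image dimension $e_J$. Its cost must be strictly larger, so $|J|+2e_J>2e$. By rank–nullity, the codimension in (b) is $e-e_J$. This proves (b).

Taking $J=\{z\}$ shows that $u\mapsto(\vartheta(u),u_z)$ is a submersion, and hence an open map. The nonsmooth set of $\ell_z$ on $\Omega\times Y$ therefore has nowhere dense preimage in $U$. Since $\vartheta$ is open, the same holds for $\psi$ and for the frozen summands. A ball avoiding these finitely many sets satisfies (c). ∎

Shrink $U$ again so that $H(u)=\nabla^2_\theta L(\vartheta(u),u)$ has constant rank. Fix $u^*\in U$, and put $\theta^*=\vartheta(u^*)$, $\xi^*=\psi(\theta^*)$ and $K=K_{u^*}$.

### B.3 The Equilibrium Equations Are Derivatives of the Loss

Call a $C^2$ function near $(\theta^*,u^*)$ a *relation* if it has the form
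$$\chi(\theta,u)=\chi_0(\theta)+\sum_{z\in T}\chi_z(\theta,u_z)$$
and vanishes on the graph $\theta=\vartheta(u)$. The components of $f=\nabla_\theta L$ and of $V(\psi(\theta),u)$ are relations. On the graph, the partial differential $D_u\chi$ of any relation annihilates $K_u$.

**Lemma 7** (*Rigidity of Relations*). Let $\chi,\phi^1,\dots,\phi^t$ be relations. Suppose that, on the graph near $u^*$, the $D_u\phi^a$ are linearly independent and their span contains $D_u\chi$. Then
$$\chi(\theta,u)=\sum_a\lambda_a(\theta)\phi^a(\theta,u)$$
on a full neighborhood of $(\theta^*,u^*)$, with coefficients that do not depend on $u$.

*Proof.* In this proof, $\nabla$ differentiates in the payoff argument. By hypothesis, there are differentiable functions $\lambda_a(u)$ with
$$\nabla\chi_z(\vartheta(u),u_z)=\sum_a\lambda_a(u)\nabla\phi^a_z(\vartheta(u),u_z)\qquad(z\in T).\tag{3}$$
Differentiating in a direction $E\in K_u$ gives
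$$Q_zE_z=\sum_a(\partial_E\lambda_a)\nabla\phi^a_z,\qquad\text{where } Q_z:=\nabla^2\chi_z-\sum_a\lambda_a\nabla^2\phi^a_z.\tag{4}$$
Pair this with $E'\in K_u$ and sum over $z$. Since $D_u\phi^a$ annihilates $K_u$, we obtain $\sum_z\langle E'_z,Q_zE_z\rangle=0$.

Let $J=\{z:Q_z\ne0\}$. The symmetric form $\bigoplus_{z\in J}Q_z$ has rank at least $|J|$ and vanishes identically on the projection of $K_u$ to $Y^J$. A subspace on which a symmetric form vanishes has codimension at least half the rank of the form. Lemma 6(b) therefore forces $J=\emptyset$.

Now (4) and linear independence give $\partial_E\lambda_a=0$ for all $E\in K_u$. So $\lambda_a$ is locally a function of $\vartheta(u)$. Since $u\mapsto(\vartheta(u),u_z)$ is open, (3) holds for all $(\theta,u_z)$ near $(\theta^*,u_z^*)$. Thus $\chi-\sum_a\lambda_a(\theta)\phi^a$ depends only on $\theta$. It vanishes on the graph, so it is zero. ∎

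**Lemma 8** (*The Minimum Is Nondegenerate*). The matrix $H(u^*)$ is positive definite.

*Proof.* It is positive semidefinite because $\theta^*$ is a minimizer. Differentiating $f(\vartheta(u),u)=0$ gives $D_uf=-H\,D\vartheta$. So $D_uf$ has the same constant rank $t$ as $H$.

Suppose $t<e$. After reordering coordinates, Lemma 7 gives $f_e=\sum_{a\le t}\lambda_a(\theta)f_a$. The vector field $X=\partial_e-\sum_{a\le t}\lambda_a\partial_a$ then satisfies $XL=0$ near $(\theta^*,u^*)$. For $u$ near $u^*$, its flow moves $\vartheta(u)$ into the slice $\{\theta\in\Omega:\theta_e=\theta_e^*\}$ without changing the loss.

This definable slice has dimension $e-1$ and contains a global minimizer for every such $u$. Definable choice gives a restriction of smaller cost, a contradiction. ∎

For $E\in Y^T$, define the following derivatives at $(\xi^*,u^*)$:
$$A_*=D_\xi V,\qquad W_*=D_uV|_{Y^T},\qquad C_*(E)=D_u(D_\xi V)[E].$$
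The next lemma is an analogue of Osband's principle and its symmetry condition (Osband, 1985; Fissler and Ziegel, 2016).

**Lemma 9** (*Integrability*). There are vector fields $X_1,\dots,X_k$ near $\theta^*$, independent of $u$, such that near $(\theta^*,u^*)$,
$$X_jL(\theta,u)=V_j(\psi(\theta),u).\tag{5}$$
Let $S$ be the $k\times k$ matrix with columns $X_l\psi(\theta^*)$. Then:

(a) $M:=A_*S$ is symmetric positive semidefinite, with range $\mathcal R:=W_*(Y^T)$.

(b) For every $E\in K$, $W_*E=0$ and $C_*(E)S$ is symmetric.

*Proof.* By Lemma 8, the $e$ rows of $D_uf$ form a basis of the annihilator of $K_u$. Lemma 7 therefore expresses each $V_j(\psi(\theta),u)$ as a combination of the components of $f$, which is (5). Applying $X_l$ gives
$$X_lX_jL=\big\langle\nabla_\xi V_j(\psi(\theta),u),\,X_l\psi(\theta)\big\rangle.\tag{6}$$

Let $\mathbf X$ be the matrix with columns $X_j(\theta^*)$. Since $f=0$ at the base point, (6) gives $A_*S=\mathbf X^\top H\mathbf X$. Equation (5) gives $W_*=-\mathbf X^\top H\,D\vartheta$. Both matrices have the same range as $\mathbf X^\top$. This proves (a) and $W_*K=0$.

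The commutator $[X_l,X_j]$ is a vector field in $\theta$, so $[X_l,X_j]L$ is a relation. Its derivative in a direction $E\in K$ thus vanishes at the base point. By (6), that derivative is $(C_*(E)S)_{jl}-(C_*(E)S)_{lj}$. ∎

### B.4 Proof of Theorem 1

**Real spectrum.** By Lemma 5(a), $(\xi^*,u^*)\to(0,0)$ as $\delta\to0$. So $A_*\to-\Gamma$, and $A_*$ is invertible for small $\delta$.

For $E\in K$, put $\Phi=C_*(E)A_*^{-1}$. Lemma 9 says that $\Phi M=M\Phi^\top$. Hence $\Phi$ preserves $\mathcal R$ and is self-adjoint there for the inner product $(Mx,My)\mapsto x^\top My$. Its eigenvalues on $\mathcal R$ are real.

Take a sequence $\delta\to0$ along which $T$, $e$ and $\dim\mathcal R$ are constant. By compactness of Grassmannians, we may also assume $K\to K_0$ and $\mathcal R\to\mathcal R_0$. Let $C(E)$ denote the mixed derivative at $(0,0)$. Invariance and real spectrum pass to limits, as one sees by using convergent orthonormal bases. We obtain:

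- $WK_0=0$ and $W(Y^T)\subseteq\mathcal R_0$;
- for $E\in K_0$, the operator $C(E)\Gamma^{-1}$ preserves $\mathcal R_0$ and has real spectrum there.

**Antisymmetry.** We now use the familiar antisymmetry of zero-sum interactions (see Balduzzi et al., 2018). Write $E\in K_0$ as $E_z=(w(z),-w(z))$, and extend $w$ by zero outside $T$. For target (F) only, restrict attention to those $E$ that also satisfy
$$\sum_{z\sqsupseteq I}\mu_0(z)w(z)=0\qquad\text{for all }I\in\mathcal I.\tag{7}$$

Suppose $j=(I,a)$ and $l$ belong to the same player.

- For (Q), $C(E)_{jl}=\pm\langle\partial_l\partial_j\mu,w\rangle$. This vanishes by Lemma 5(c) and $WE=0$.
- For (F), $C(E)_{jl}$ is a multiple of the sum in (7), so it also vanishes.

Differentiating in the other player's logits gives, for both targets,
$$C(E)=\begin{pmatrix}0&G\\-G^\top&0\end{pmatrix},\qquad G=\sum_{z\in T}w(z)\mu_0(z)\,s^1(z)s^2(z)^\top.$$
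Thus $C(E)\Gamma^{-1}$ is skew-adjoint for the inner product $x^\top\Gamma^{-1}y$. A skew-adjoint operator with real spectrum is zero, so $C(E)\Gamma^{-1}$ vanishes on $\mathcal R_0$.

For each $z\in T$, the space $W(Y^T)$ contains $(s^1(z),-s^2(z))$. It follows that $G\Gamma_2^{-1}s^2(z)=0$, where $\Gamma_2$ is player 2's block of $\Gamma$. The formula for $G$ now gives $G\Gamma_2^{-1}G^\top=0$, and so $G=0$.

**Counting dimensions.** The equations $WE=0$ and $G=0$ say that $w$ is orthogonal to the spanning set of $\mathcal E$ in Lemma 5(c). Since $\dim K_0=|T|-e$, for (Q) we get $|T|-e\le|\mathcal Z|-\kappa$. By (2),
$$\kappa\le|\mathcal Z\setminus T|+e\le2d.$$
For (F), condition (7) costs at most $|\mathcal I|$ dimensions, so $\kappa-|\mathcal I|\le2d$. Together with (1), these are the claimed lower bounds.

Since $|\mathcal I|\le k\le d$, both cases give $\kappa\le3d$. By Lemma 5(d) and $d\ge1$, we conclude that $p\le12d+4\le16d$.

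**Upper bounds.** Suppose $V$ depends on $u$ only through a definable statistic $t(u)=\sum_zt_z(u_z)\in\mathbb R^d$. The summands
$$\ell_z=\|\theta\|^2/|\mathcal Z|-2\langle\theta,t_z(u_z)\rangle$$
give a loss whose unique minimizer is $t(u)$. Lemma 5(a) and definable choice supply a decoder that is correct for all $u$.

For (Q), take $t(u)$ to be the orthogonal projection of $u_1$ onto $\mathcal E$. This suffices because $\mu_\xi s_j=\partial_j\mu_\xi\in\mathcal E$, and it has dimension $\kappa\le p$.

For (F), record for each player $i$ and each sequence pair the chance-weighted sum of $e^{u_i(z)}$ over the terminals with that pair. All other factors in $V$ depend on $z$ only through the pair. This statistic has dimension $2p$. ∎

### B.5 Proof of Theorem 2

The upper bound follows by taking $t(u)=u$ above. For the lower bound, suppose that $2d<(m-1)m^{N-3}$, and apply Sections B.2 and B.3. By (2), $|\mathcal Z\setminus T|<m^{N-2}$. So every pair of actions of two distinct players occurs in some $z\in T$.

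**The matrix $S$ is invertible.** Suppose $c^\top W$ vanishes on $Y^T$. The functions $\varphi_i(z_i)=\langle c^i,s^i(z)\rangle$ then agree at every $z\in T$. By the preceding observation, they all equal one constant. They have mean zero, so they vanish and $c=0$.

Thus $W|_{Y^T}$ is onto. There are finitely many sets $T$, so $W_*$ is onto for small $\delta$. By Lemma 9(a), $S$ is invertible. Fix such a $\delta$.

**Commutators.** Let $\partial_z$ differentiate $u_z$ in the direction $(1,-1,0,\dots,0)$, and define
$$\eta(\theta)=\big(\partial_zL(\theta,u^*)\big)_{z\in T}\in\mathbb R^T.$$
Let $\mathcal X$ be the space of constant linear combinations of the $X_l$ that belong to players $3,\dots,N$. Each $V_l$ depends only on its own player's payoffs. By (5), $X\eta=0$ identically for $X\in\mathcal X$.

For $j$ belonging to player 1, (5) shows that $X_j\eta$ is the restriction to $T$ of the tensor
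$$\tau_j(\theta)=b_j\otimes P_2\otimes\cdots\otimes P_N,$$
up to a fixed positive rescaling of each coordinate. Here policies are evaluated at $\psi(\theta)$, and $b_j\in\mathbb R^m$ is $s_j$ for (F) and $P_1s_j$ for (Q). In both cases, the $m-1$ vectors $b_j$ are linearly independent.

For $X^{(1)},\dots,X^{(t)}\in\mathcal X$, induction using $X^{(a)}\eta=0$ gives
$$X^{(t)}\cdots X^{(1)}X_j\eta=[X^{(t)},[\cdots[X^{(1)},X_j]\cdots]]\,\eta.$$
At $\theta^*$, the right side lies in the range of $D\eta(\theta^*)$, which has dimension at most $e$. Let $\mathcal D\subseteq\mathbb R^{\mathcal Z}$ be the span of all $X^{(t)}\cdots X^{(1)}\tau_j(\theta^*)$ with $0\le t\le N-1$. Restricting to $T$ loses at most $|\mathcal Z\setminus T|$ dimensions, so
$$\dim\mathcal D\le e+|\mathcal Z\setminus T|\le2d.\tag{8}$$

**Independent derivatives.** For $i\ge2$, split the $i$th tensor factor as $\mathbb RP_i^*\oplus\mathcal P_i$. Here $P_i^*$ is the policy at $\xi^*$, and $\mathcal P_i$ is the space of vectors with coordinate sum zero. Regard a basis of each $\mathcal P_i$ as a block of $m-1$ variables, and regard $P_i^*$ as $1$. The tensor product of factors $2,\dots,N$ is then the polynomial ring in these variables, modulo all products of two variables from the same block.

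To $X\in\mathcal X$, associate the linear form $v(X)=\sum_{i\ge2}XP_i(\theta^*)$. By the product rule, $X^{(t)}\cdots X^{(1)}\tau_j(\theta^*)$ has degree at most $t$. Its part of degree $t$ is
$$b_j\otimes v(X^{(1)})\cdots v(X^{(t)}),$$
because degree $t$ requires the derivatives to fall on $t$ different factors among $2,\dots,N$.

Since $S$ is invertible, the fields in $\mathcal X$ move the policies in $(N-2)(m-1)$ independent directions. Discarding player 1's component loses at most $m-1$ of them. So $\dim v(\mathcal X)\ge(N-3)(m-1)$.

Order the variables, and choose a basis of $v(\mathcal X)$ with distinct leading variables. Let $n_i\le m-1$ be the number of these leading variables in block $i$. Consider the products of basis elements that use at most one leading variable from each block. Their lexicographic leading monomials are distinct and nonzero in the quotient, so the products are linearly independent. Therefore
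$$\dim\mathcal D\ge(m-1)\prod_{i\ge2}(1+n_i)\ge(m-1)\prod_{i\ge2}m^{n_i/(m-1)}\ge(m-1)m^{N-3}.$$
The middle inequality uses concavity of $\log(1+x)$ on $[0,m-1]$. Together with (8), this contradicts the assumption on $d$. ∎

### B.6 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* We use the rectangle argument from the theory of message spaces (Mount and Reiter, 1974). At $u=0$, the derivative of $\xi(u)$ in the payoff at $z$ is
$$\mu_0(z)\,\Gamma^{-1}\big(s^1(z),-s^2(z)\big).$$
It is nonzero because $z$ contains a decision. So, on a small cube around $0$, the map $\xi(\cdot)$ is injective along each coordinate line.

Suppose one $\theta$ solves the constraints for two payoff vectors $u,u'$ in this cube. It then also solves them for the vector obtained from $u$ by replacing $u_z$ with $u'_z$. That vector and $u$ share the equilibrium $\psi(\theta)$, so $u_z=u'_z$. As $z$ was arbitrary, $u=u'$.

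The constraints therefore give a definable map from a subset of $\Theta$ onto the cube, and $d\ge|\mathcal Z|$. The constraints $\theta_z=u_1(z)$, with a definable choice of equilibrium as decoder, attain this bound. ∎

*Proof of Proposition 4.* By independence, the expectation equals $\|V(\xi,u)\|^2$. By Lemma 5(a), its minimum is zero, and it is attained exactly at the equilibria. The proof of (1) used only the decoder, so that bound holds for any number of trajectories. ∎
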